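# The Memory Cost of Variance Reduction for Bilevel Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning trains one shared parameter on many tasks, each of which also has a parameter of its own. For the bilevel objective, an $\epsilon$-stationary point can be found in $\tilde O(\epsilon^{-4})$ oracle calls without per-task storage. Variance reduction can be faster, but the known methods store every task's parameter. In this paper, we show that this storage is necessary. Consider $m$ tasks with smooth sample losses and strongly convex inner problems, a meta-parameter of dimension $d\ge\epsilon^{-a}$ for a fixed $a\in(0,1)$, and task parameters of dimension $D\gtrsim\log(1/\epsilon)$. Every randomized algorithm with $B$ bits of memory needs
$$\tilde\Omega\big(n\epsilon^{-3}+2^{-8B/(nD)}\epsilon^{-4}\big)$$
calls, where $n\asymp\min\{m,\sqrt d/\log(1/\epsilon),1/\epsilon\}$. We also give an algorithm that keeps only a short hash of each task's parameter. If in addition $m\le\epsilon^{a-1}$, $d\gtrsim m^2\log^2(1/\epsilon)$ and $mD\ge(d+D)\log^2(1/\epsilon)$, then a speed-up by a factor $R$ over $\epsilon^{-4}$ costs $\Theta(mD\log R)$ bits. This holds from $R=\log^2(1/\epsilon)$ to within logarithmic factors of the largest possible speed-up, $1/(m\epsilon)$.

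## 1. Introduction

Meta-learning uses a collection of tasks to learn a meta-parameter that makes new tasks easy to learn. It is naturally a bilevel problem, with one inner problem per task (Franceschi et al., 2018). Its stochastic gradients are noisy because both tasks and data are sampled, which makes variance reduction attractive.

Yang & Kwok (2022) identified the main obstacle. Bilevel variance reduction tracks the solution of every inner problem, and this is infeasible with many tasks or large models. Their VR-Reptile avoids the storage by applying STORM to a fixed number of inner steps. Its analysis therefore concerns the mean Reptile update and not the gradient of the bilevel objective. This leaves the motivating question open: *can variance reduction accelerate bilevel meta-learning without storing the task-specific parameters?*

There are plausible ways to try. One could track a small random pool of tasks, replay old samples, or keep a joint sketch of all task parameters. We show that under the standard assumptions, and in sufficiently high dimension, all such attempts fail. The reason is a form of overfitting. Any descent direction computed from a pool of tasks identifies members of that pool, and a smooth objective can then lead the algorithm to a region where those members are uninformative.

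Our contributions are the following, all under Assumption 3.1 and the dimension conditions in the abstract. (i) We prove a memory lower bound for arbitrary randomized algorithms, and extend it to proximal meta-initialization. (ii) We give an algorithm that matches it up to a constant factor in memory. (iii) We prove that even unlimited memory cannot beat $\tilde\Omega(\epsilon^{-3}\min\{m,\sqrt d,1/\epsilon\})$ calls.

## 2. Related Works

### 2.1. Meta-learning

We study
$$\min_{w\in\mathbb R^d}F(w)=\frac1m\sum_{i=1}^m f_i(w,\theta^i(w)),\qquad \theta^i(w)=\arg\min_{\theta\in\mathbb R^D}g_i(w,\theta),\tag{1}$$
where $f_i=\mathbb E f_i(\cdot\,;\xi)$ and $g_i=\mathbb E g_i(\cdot\,;\xi)$ are the validation and training losses of task $i$. In *proximal meta-initialization* (Rajeswaran et al., 2019), $f_i$ depends only on $\theta$, and $g_i$ is a loss in $\theta$ plus $\frac12\|\theta-w\|^2$.

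MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018) replace the inner minimizer by a few gradient steps. The Reptile update is in general not the gradient of any function (Charles & Rush, 2022).

### 2.2. Variance Reduction in Stochastic Optimization

For single-level nonconvex problems, STORM (Cutkosky & Orabona, 2019) needs $\tilde O(\epsilon^{-3})$ calls, which is optimal under mean-squared smoothness (Arjevani et al., 2023). For (1), Guo et al. (2021) and Q. Hu et al. (2023) obtain $O(m\epsilon^{-3})$ with a state for every task. Jiang et al. (2026) have the same rate for coupled compositional problems. Y. Hu et al. (2023) obtain $\tilde O(\epsilon^{-4})$ for any $m$ by multilevel Monte Carlo, with no per-task state. Higher-order smoothness permits faster rates for compositional problems (He & Kasiviswanathan, 2023).

Recent bilevel lower bounds concern a single inner problem and unrestricted memory (Chen et al., 2025; Gu et al., 2026; Pan & Yang, 2026). Memory-query trade-offs are known for single-level convex optimization (Marsden et al., 2022; Menart et al., 2026). Neither line of work addresses the number of tasks.

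Our proofs use several existing ideas. Hiding directions by random rotation follows Woodworth & Srebro (2016) and Carmon et al. (2020). Tracing a sample and then disabling it comes from fingerprinting lower bounds in adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Our tracer must in addition be a smooth function that the algorithm can query freely. The union bound over memory states follows Borodin & Cook (1982). Our algorithm uses coding with side information (Wyner & Ziv, 1976), in the coloring form of Davies et al. (2021).

## 3. Variance Reduction for Meta-Learning with Limited Memory

**Assumption 3.1.** The following hold for a constant $M\ge2$.

- Each $f_i(\cdot\,;\xi)$ is $M$-Lipschitz and $M$-smooth in $(w,\theta)$.
- Each $g_i(\cdot\,;\xi)$ is $M$-smooth, has an $M$-Lipschitz Hessian, and is $1/M$-strongly convex in $\theta$.
- The variance of $\nabla g_i(w,\theta;\xi)$ is at most $M^2$, $\|\theta^i(w)\|\le M$, and $F(0)-\inf F\le M$.

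Each task has an infinite table of i.i.d. samples. A *query* names a task, a table position and a point $(w,\theta)$. It returns the values and gradients of both sample losses, and the Hessian of the training loss. Thus tasks can be chosen freely and samples can be replayed.

A *$B$-bit algorithm* keeps a state in $\{0,1\}^B$ between queries. Each query, and the output, is an arbitrary function of the state, the time and a random tape. The next state may also depend on the response. We allow $B=\infty$. The algorithm *solves* (1) if, on every instance, its output satisfies $\|\nabla F\|\le\epsilon$ with probability at least $2/3$.

Throughout, $\epsilon$ is sufficiently small, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(1/\epsilon)$. Constants $c,C>0$ depend at most on $M$ and $a$.

### 3.1. Proposed Algorithm

We use the truncated Neumann estimator (cf. Ghadimi & Wang, 2018), with independent samples:
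$$G_i(w,\theta)=\nabla_wf_i(\xi)-\frac1M\nabla^2_{w\theta}g_i(\xi')\sum_{k=0}^{\lceil C\log(1/\epsilon)\rceil}\ \prod_{l=1}^k\Big(I-\frac{\nabla^2_{\theta\theta}g_i(\xi_l)}M\Big)\nabla_\theta f_i(\xi).$$

A rough estimate of a task's parameter is cheap to recompute, so only its fine detail has to be stored. Fix an integer $R\ge2$, and set $\rho=R^{-3/2}$ and $\bar\epsilon=c\epsilon$. Take a maximal $\bar\epsilon$-separated net of the radius-$M$ ball in $\mathbb R^D$. Color it greedily so that points within distance $6\bar\epsilon/\rho$ have different colors. By a volume bound, $(13/\rho)^D$ colors suffice, so a color takes $O(D\log R)$ bits.

Algorithm 1 combines these colors with SVRG (Johnson & Zhang, 2013).

**Algorithm 1** (Hashed variance reduction). Set $w_0=0$. For $0\le t<\bar\epsilon^{-2}$:

1. Every $\lceil\rho/\bar\epsilon\rceil$ iterations, set $w^\circ=w_t$. For each task, find a net point $\theta_i^\circ$ within $2\bar\epsilon$ of $\theta^i(w^\circ)$, and store only its color.
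2. Every $R$ iterations, set $\tilde w=w_t$ and compute a multilevel estimate $\tilde g$ of $\nabla F(\tilde w)$.
3. Draw $R^2$ independent uniform tasks. For each task $i$:
   - Estimate $\theta^i(w^\circ)$ to accuracy $\bar\epsilon/\rho$. Recover $\theta_i^\circ$ as the unique net point of its color within $3\bar\epsilon/\rho$ of this estimate.
   - For $w\in\{w_t,\tilde w\}$, compute $\hat\theta(w)$ by $\lceil\rho^2/\bar\epsilon^2\rceil$ SGD steps from $\theta_i^\circ$, with gradients $\nabla_\theta g_i(w,\theta;\xi)-\nabla_\theta g_i(w^\circ,\theta_i^\circ;\xi)$.
   - Evaluate $G_i(w_t,\hat\theta(w_t))-G_i(\tilde w,\hat\theta(\tilde w))$ on common samples.
4. Let $\hat g_t$ be $\tilde g$ plus the average of these differences. Set $w_{t+1}=w_t-\bar\epsilon\,\hat g_t/\|\hat g_t\|$, with $0/0=0$.

Return a uniformly random iterate.

### 3.2. Theoretical Analysis

Section 3.2.1 gives the upper bounds, Section 3.2.2 constructs the hard tasks, and Section 3.2.3 derives the lower bounds. Proofs are deferred to Appendix A.

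#### 3.2.1. Convergence Properties

**Theorem 3.2.** *Under Assumption 3.1, problem (1) can be solved with $O((d+D)\log^2(1/\epsilon))$ bits of working memory and any one of the following:*

- *(a) $\tilde O(\epsilon^{-4})$ queries and no further memory;*
- *(b) $\tilde O(\epsilon^{-4}/R)$ queries and $O(mD\log R)$ further bits, for any integer $2\le R\le(m\epsilon)^{-2/5}$;*
- *(c) $\tilde O(m\epsilon^{-3})$ queries and $O(mD\log(1/\epsilon))$ further bits.*

Part (b) is Algorithm 1. The rates in (a) and (c) are due to Y. Hu et al. (2023) and Guo et al. (2021). We include short proofs to verify them in our model.

#### 3.2.2. A Hard Family of Tasks

The objective runs a counter through $T$ rounds. A round ends when half of $n$ switches have been turned on. Switch $j$ can be found only by solving the inner problem of a task of type $j$ accurately.

**Parameters.** Let $n\le\min\{m,1/\epsilon\}$. Split the tasks evenly into $n$ types, so that each type has weight at least $1/(2n)$. We choose absolute constants in this order: $\kappa$ small, $K_0$ large, $K$ large, $\delta$ small. Let $r=\lceil4/a\rceil$, let $c_1$ be small depending on $r$, and put
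$$W=\lfloor c_1\delta/\epsilon\rfloor,\qquad L=\lceil\log_4n\rceil,\qquad u\in\{0,W\}.$$
The two values of $u$ give two families. Let $N$ be the largest integer with $N^r(n(L+2)+u)\le W^2$, and let $T=N^r$.

Write $Ww=(s,x,y)$, with $s\in\mathbb R$ and $x\in\mathbb R^{d_1}$. The vector $y$ consists of banks $0,\dots,r$ of blocks $y_{\ell,i}\in\mathbb R^{d_0}$. Bank $0$ has $n$ blocks and every other bank has $N-1$. We take $d_0=\lceil C\log(1/\epsilon)\rceil$, $d_1=\lceil Cn^2\log^2(1/\epsilon)\rceil$ and $D\ge C\log(1/\epsilon)$.

We use these auxiliary functions:

- $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac34,\infty)$.
- $\psi:\mathbb R\to[1,5]$ is smooth, with $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$.
- $\omega(\alpha,t)=\alpha^2\psi(t/\alpha)$ for $\alpha>0$, and $\omega=0$ otherwise.
- $h(0)=0$ and $h'(z)=\min\{2z,1,(3-z)_+\}$ for $z\ge0$.
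- $H_\lambda(v)=\frac12\|v\|^2$ for $\|v\|\le\lambda$, and $H_\lambda(v)=\lambda\|v\|-\lambda^2/2$ otherwise.

**Training losses.** Draw independent *keys* $\phi_{j,k}\sim\mathcal N(0,I_D/D)$ for $j\in[n]$ and $0\le k<T$. A sample of type $j$ consists of independent *pieces* $\xi_k\sim\mathcal N(\phi_{j,k},I_D/D)$. Let $\bar\xi_k$ be the projection of $\xi_k$ onto the ball of radius $4$, and set
$$g_j(w,\theta;\xi)=\tfrac12\|\theta\|^2-\kappa\chi(\|\theta\|^2)\sum_k\chi\big(4(s/W-k)^2\big)\langle\theta,\bar\xi_k\rangle .$$
Round $\tau$ uses the keys with index $k(\tau)=u\tau/W$, through
$$\mathrm{lock}_{j,\tau}=\chi\big(\|W\theta-\kappa W\phi_{j,k(\tau)}\|^2\big).$$
A query on a task of type $j$ *opens* key $(j,k)$ if $\|\theta-\kappa\phi_{j,k}\|<1/W$. A lock whose key is not opened vanishes near the query.

**Switches.** For a unit vector $\mathbf c$, let $z_{\mathbf c}(v)=(2\langle v,\mathbf c\rangle-\|v\|)_+$. Draw independent uniform unit vectors $\mathbf c_\tau$ for $1\le\tau<T$, and $\mathbf c_{\tau,j}$ for $0\le\tau<T$, $j\in[n]$.

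The vector $\mathbf c_{\tau,j}$ belongs to block $y_{0,j}$. If $\tau=\tau'+iN^{\ell-1}$ with $N^\ell\mid\tau'$ and $1\le i<N$, then $\mathbf c_\tau$ belongs to block $y_{\ell,i}$. The *push* on $\mathbf c$ is the function $\psi(\langle v,\mathbf c\rangle)$ of its block $v$.

**Tracers.** For each round $\tau$ and each $S\subset[n]$ with $|S|<n/2$, let $J=[n]\setminus S$. Independently for each $(\tau,S)$, draw a uniformly random orthonormal family $e_j^k,o^k$ in $\mathbb R^{d_1}$, where $j\in J$ and $0\le k\le L+1$. Define the *atoms*
$$X_j^k=e_j^k+\sqrt{\mu_k}\,o^k,\qquad \mu_k=4^{-k}\ \ (k\le L),\qquad\mu_k=0\ \ (k>L).$$
Stage-$0$ atoms share a large component, so their average is long. Stage-$(L+1)$ atoms are orthogonal, so they identify tasks.

Write $v^k=\sum_jp_j^kX_j^k$ and $\langle p,q\rangle_k=\sum_jp_jq_j+\mu_k(\sum_jp_j)(\sum_jq_j)$. Then $\|v^k\|^2=\langle p^k,p^k\rangle_k$. Define
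$$\Phi(x)=\max_{p\ge0,\ \|v^k\|\le1}\ \sum_{k=0}^{L+1}\Big(\langle x,v^k\rangle-\tfrac14\|v^k\|^2-\delta2^{-k}\sum_jp_j^k\Big)+\tfrac18\sum_{k=0}^L\langle p^k,p^{k+1}\rangle_{k+1}.$$
With $R_0=K_0\sqrt{L+2}$, the *tracer* seen by type $j$ is
$$\Gamma_{\tau,S}=\chi\Big(\frac{\|x\|^2}{R_0^2}\Big)\Big[\Phi(x)+\kappa\sum_{i\in J}\omega\big(\langle x,X_i^{L+1}\rangle-\delta2^{-L-1},\langle y_{0,i},\mathbf c_{\tau,i}\rangle\big)+\kappa\,\mathrm{lock}_{j,\tau}\,\psi(\langle x,X_j^0\rangle)\Big].$$
The last term is omitted if $j\notin J$. It is the only part of the validation loss that depends on $j$ or $\theta$.

**Validation losses.** Set $\Lambda_0=K\sqrt{L+2+u/n}$, $\Lambda_1=K\sqrt n\,\Lambda_0$, and $\Lambda_{\ell+1}=K\sqrt N\Lambda_\ell$ for $\ell\ge1$.

Consider $0\le\ell\le r$ and $\tau<T$ divisible by $N^\ell$. If $\ell\ge1$, write $\tau_i=\tau+iN^{\ell-1}$. Let $z_i=z_{\mathbf c}(y_{\ell,i}/\Lambda_\ell)$, where $\mathbf c=\mathbf c_{\tau_i}$ if $\ell\ge1$ and $\mathbf c=\mathbf c_{\tau,i}$ if $\ell=0$. Define
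$$A_{\ell,\tau}=\Lambda_\ell^2\sum_ih(z_i)+\mathbf 1_{\ell\ge1}\sum_i(1-\chi(z_i))\big[H_1(s-u\tau_{i-1})-H_1(s-u\tau_i)\big]+\sum_S\chi(9\|z-\mathbf 1_S\|^2)\,E_S.\tag{2}$$
Here $S$ ranges over the sets of blocks in the bank. We call the factor multiplying $E_S$ its *gate*. The term $E_S$ is given below.

| Bank | Condition | $E_S$ |
|---|---|---|
| $\ell\ge1$ | $S=\{1,\dots,i\}$, $i\ge0$ | $A_{\ell-1,\tau_i}$ |
| $\ell\ge1$ | any other $S$ | push on $\mathbf c_{\tau_i}$ for the least $i\notin S$ |
| $0$ | $\tau<T-1$, $\lvert S\rvert<n/2$ | $\Gamma_{\tau,S}$ |
| $0$ | $\tau<T-1$, $\lvert S\rvert\ge n/2$ | push on $\mathbf c_{\tau+1}$ |
| $0$ | $\tau=T-1$ | $0$ |

The validation loss is deterministic:
$$f_j=c_1W^{-2}\hat f_j,\qquad\hat f_j=H_1(s)+H_{\Lambda_{r+1}}(x,y)-A_{r,0}.$$

The first proposition says that stationary points occur only in the last round.

**Proposition 3.3.** *These tasks satisfy Assumption 3.1 with $M=2$. If all keys have norm at most $2$, then $\|\nabla F(w)\|\le\epsilon$ implies $z_{\mathbf c_{T-1}}(y_{1,N-1})>0$.*

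Divide a run into consecutive *phases* $0,1,\dots,T-1$. In phase $\tau$, type $j$ is *counted* once a query of that phase opens key $(j,k(\tau))$. A phase $\tau<T-1$ ends when at least $n/2$ types have been counted.

**Proposition 3.4.** *For any algorithm making at most $\epsilon^{-4}$ queries, the following holds with probability at least $0.9$. If its output has $z_{\mathbf c_{T-1}}(y_{1,N-1})>0$, then it has completed $T-1$ phases.*

A query with $|s/W-k|<\frac12$ *exposes* piece $k$ of its sample. Its response depends on no other piece. For an integer $\nu\ge1$, a key is *$\nu$-cheap* if it is opened by a query before which at most $\nu$ of its pieces have been exposed.

**Proposition 3.5.** *For any $q>0$, an algorithm making at most $\epsilon^{-4}$ queries has at least $q$ keys that are $\nu$-cheap with probability at most $(C\sqrt\nu/W)^{Dq}$.*

#### 3.2.3. Lower Bounds

**Theorem 3.6.** *Fix $a\in(0,1)$, and let $d\ge\epsilon^{-a}$, $D\ge C\log(1/\epsilon)$ and*
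$$n=\big\lfloor\min\{m,\ c\sqrt d/\log(1/\epsilon),\ 1/\epsilon\}\big\rfloor .$$
*Any $B$-bit algorithm that solves (1) under Assumption 3.1 with at most $Q$ queries satisfies*
$$Q\ge\frac c{\log(1/\epsilon)}\Big(n\epsilon^{-3}+2^{-8B/(nD)}\epsilon^{-4}\Big).$$

Hence $O(nD)$ bits cannot improve on $\epsilon^{-4}$ by more than a logarithmic factor. With unlimited memory and $d\ge\max\{\epsilon^{-a},\min\{m,1/\epsilon\}^2\}$, Theorems 3.2 and 3.6 give complexity $\tilde\Theta(\min\{m\epsilon^{-3},\epsilon^{-4}\})$. They also determine the memory needed between these two rates.

**Corollary 3.7.** *Suppose $m\le\epsilon^{a-1}$, $d\ge\max\{\epsilon^{-a},Cm^2\log^2(1/\epsilon)\}$ and $mD\ge(d+D)\log^2(1/\epsilon)$. If*
$$\log^2(1/\epsilon)\le R\le\frac1{m\epsilon\log^C(1/\epsilon)},$$
*then the least memory with which $\epsilon^{-4}/R$ queries suffice to solve (1) under Assumption 3.1 is $\Theta(mD\log R)$ bits.*

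The memory lower bound also holds when the meta-parameter is an initialization.

**Corollary 3.8.** *Consider proximal meta-initialization in dimension $2d$, with $m\ge2$ and $d\ge\epsilon^{-a}$. In Assumption 3.1, replace $\|\theta^i(w)\|\le M$ by $\|\theta^i(w)-w\|\le M$. For $\log^2(1/\epsilon)\le R\le1/\epsilon$, solving this problem with $\epsilon^{-4}/R$ queries requires $\Omega(nd\log R)$ bits, with $n$ as in Theorem 3.6.*

## 4. Conclusion

In the parameter range of Corollary 3.7, every polynomial speed-up over $\epsilon^{-4}$ costs as much memory, up to a constant factor, as storing all task-specific parameters to accuracy $\epsilon$. The storage that Yang & Kwok sought to remove is therefore necessary for the bilevel objective.

Our bounds count oracle calls and not distinct samples. They do not cover fixed-step surrogates or stronger smoothness assumptions. We do not know whether the dependence on $\sqrt d$ is optimal.

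## A. Proofs

### A.1. Proof of Theorem 3.2

Each $\theta^i$ is $M^2$-Lipschitz, and $F$ is $C$-smooth. Each factor $I-\nabla^2_{\theta\theta}g_i/M$ is $1$-Lipschitz and has norm at most $1-M^{-2}$. Hence $G_i$ is bounded by $C$ and is $C$-Lipschitz for every choice of samples. At $\theta^i(w)$, its mean is within $\epsilon^2$ of the gradient of $f_i(w,\theta^i(w))$.

A normalized step of length $\eta$ satisfies
$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|\hat g_t-\nabla F(w_t)\|+C\eta^2 .$$
Suppose $\eta\le\bar\epsilon$ and $\mathbb E\|\hat g_t-\nabla F(w_t)\|=O(\bar\epsilon)$. After $1/(\eta\bar\epsilon)$ steps, a random iterate has $\mathbb E\|\nabla F\|=O(\bar\epsilon)\le\epsilon/10$. It therefore suffices to bound the estimation error.

We use the standard bound for strongly convex SGD with steps $2M/(k+2M^2)$. If the initial distance and the root-mean-square gradient noise at the minimizer are $O(\sigma)$, then $\theta_k$ has mean squared error $O(\sigma^2/k)$. To make the failure probability $\epsilon^{10}$, we take $O(\log(1/\epsilon))$ runs and select one that is close to a majority. This provides the estimates of $\theta^i(w^\circ)$ in steps 1 and 3. With probability $1-o(1)$, they are all accurate and every color is decoded correctly.

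**(a)** Let $2^{l_*}\asymp\bar\epsilon^{-2}$. For each $0\le l\le l_*$, draw $\lceil(l_*+1)2^{-l}\bar\epsilon^{-2}\rceil$ tasks. Run SGD from zero on each, and average $G_i(w,\theta_{2^l})-G_i(w,\theta_{2^{l-1}})$. The two terms share samples, and the second is omitted for $l=0$.

Each difference has second moment $O(2^{-l})$, and the means telescope. The sum over $l$ thus estimates $\nabla F(w)$ with mean squared error $O(\bar\epsilon^2)$, using $\tilde O(\epsilon^{-2})$ queries. This is the multilevel estimate. Using it at every step with $\eta=\bar\epsilon$ proves (a).

**(b)** Since $R\bar\epsilon\le\rho$, both $w_t$ and $\tilde w$ are within $O(\rho)$ of $w^\circ$. The SGD run from $\theta_i^\circ$ minimizes $g_i(w,\theta)-\langle\nabla_\theta g_i(w^\circ,\theta_i^\circ),\theta\rangle$. Its minimizer is within $O(\bar\epsilon)$ of $\theta^i(w)$ and within $O(\rho)$ of $\theta_i^\circ$. By smoothness of each sample, the noise at that minimizer is $O(\rho)$. So $\hat\theta(w)$ has mean squared error $O(\bar\epsilon^2)$.

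Each difference in step 3 therefore has second moment $O(R^2\bar\epsilon^2)$, and its mean is within $O(\bar\epsilon)$ of $\nabla F(w_t)-\nabla F(\tilde w)$. Averaging $R^2$ of them gives error $O(\bar\epsilon)$.

Steps 1, 2 and 3 cost $\tilde O(m\epsilon^{-3}/\rho)$, $\tilde O(\epsilon^{-4}/R)$ and $\tilde O(R^2\rho^2\epsilon^{-4})$ queries in total. Each is $\tilde O(\epsilon^{-4}/R)$.

**(c)** Take $\eta=\bar\epsilon^2$ and $\gamma=K_1\bar\epsilon^2$. For every task, update
$$\theta^i_{t+1}=\theta^i_t-\bar\epsilon v^i_t,\qquad v^i_{t+1}=\nabla_\theta g_i(w_{t+1},\theta^i_{t+1};\xi)+(1-\gamma)\big(v^i_t-\nabla_\theta g_i(w_t,\theta^i_t;\xi)\big).$$
Obtain $\hat g_t$ by applying the same recursion to $\frac1m\sum_iG_i(w_t,\theta_t^i)$.

Let $\Delta_t=\max_i\mathbb E\|\theta_t^i-\theta^i(w_t)\|^2$, and let $\Xi_t$ be the largest mean squared error among these $m+1$ estimators. The exact inner gradient step contracts by $1-\bar\epsilon/M$. The new noise in each estimator is conditionally centered. These two facts give
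$$\Delta_{t+1}\le(1-\tfrac{\bar\epsilon}M)\Delta_t+\tfrac{\bar\epsilon}MC(\Xi_t+\bar\epsilon^2),\qquad \Xi_{t+1}\le(1-\gamma)\Xi_t+C\gamma^2+C\bar\epsilon^2(\bar\epsilon^2+\Delta_t+\Xi_t).$$
For a large constant $K_1$, they preserve $\Xi_t\le K_1^2\bar\epsilon^2$ and $\Delta_t\le2CK_1^2\bar\epsilon^2$. Initializing these bounds takes $\tilde O(m\epsilon^{-2})$ queries. Each of the $\bar\epsilon^{-3}$ iterations takes $\tilde O(m)$.

**Memory.** Tasks are processed one at a time, with $O(\log(1/\epsilon))$ working vectors. Part (c) also keeps two vectors per task. Store each vector on an $\epsilon^{20}$-net of a ball of radius $\epsilon^{-20}$, at $O(\log(1/\epsilon))$ bits per coordinate. Rounding adds $O(\epsilon^{20})$ per operation to the sums and contractive error recursions above, which is negligible. By Chebyshev's inequality, no vector leaves its ball, except with probability $o(1)$. ∎

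### A.2. Proof of Proposition 3.3

We begin with one switch. Where $z_{\mathbf c}>0$, we have $\|\nabla z_{\mathbf c}\|\le3$ and $\|\nabla^2z_{\mathbf c}\|\le1/z_{\mathbf c}$. Hence $h(z_{\mathbf c})$, $z_{\mathbf c}^2$ and $\chi(z_{\mathbf c})$ are $C$-smooth. Let $V(v)=\frac12\|v\|^2-h(z_{\mathbf c}(v))$.

**Lemma A.1.** *(i) $\operatorname{dist}(v,\{0,\mathbf c\})\le C\|\nabla V(v)\|$. (ii) If $\|v\|\le\frac12$ and $b\ge0$, then $\|v\|+b\le C\|\nabla V(v)-b\mathbf c\|$.*

*Proof.* Write $v=t\mathbf c+v_\perp$. For $v\ne0$, the component of $\nabla V$ orthogonal to $\mathbf c$ is $(1+h'(z_{\mathbf c})/\|v\|)v_\perp$. So both right-hand sides control $\|v_\perp\|$, and by smoothness we may assume $v_\perp=0$. Then $\nabla V=(t-h'(t_+))\mathbf c$. This coefficient equals $-|t|$ for $t\le\frac12$, and has absolute value at least $|t-1|$ for $t\ge\frac12$. ∎

Next consider $\Phi$. For all real $p$, the sum $\sum_k\langle p^k,p^{k+1}\rangle_{k+1}$ is at most $\sum_k\|v^k\|^2$ in absolute value. The objective is thus $\frac14$-strongly concave in $v=\sum_kv^k$. It follows that $\Phi$ is $4$-smooth and that $\nabla\Phi$ is the maximizer $v$, of norm at most $\sqrt{L+2}$. With $p^{-1}=p^{L+2}=0$, the KKT conditions are
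$$\langle x-t_kv^k,X_j^k\rangle+\tfrac18\big(\langle p^{k-1},\mathbf 1_j\rangle_k+\langle p^{k+1},\mathbf 1_j\rangle_{k+1}\big)\le\delta2^{-k},\tag{3}$$
with equality if $p_j^k>0$. Here $t_k\ge\frac12$, and $t_k=\frac12$ if $\|v^k\|<1$.

**Regularity of the training loss.** The sample-dependent term of $g_j$ has derivatives up to order three bounded by $C\kappa$. So $g_j$ has the required smoothness, convexity and variance. Its minimizer is
$$\theta^j(w)=\kappa\sum_k\chi(4(s/W-k)^2)\,\mathbb E\bar\xi_k ,$$
which has norm at most $4\kappa$. If $\|\phi_{j,k}\|\le2$, Gaussian concentration gives $\|\mathbb E\bar\xi_k-\phi_{j,k}\|\le e^{-D/2}$. Consequently, at $\theta=\theta^j(w)$ the lock is a $C\kappa$-Lipschitz function of $s$ alone. It equals $1$ when $|s-u\tau|<1$.

**Regularity of the validation loss.** The function $\omega$ is $C$-smooth, with $0\le\omega\le5\alpha_+^2$ and $\|\nabla\omega\|\le C\alpha_+$. Both of its partial derivatives are nonnegative. Thus every tracer is $C$-smooth in $(x,y,W\theta)$, with $|\Gamma|\le C(L+2)$ and $\|\nabla\Gamma\|\le C\sqrt{L+2}$.

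The gates in (2) have disjoint supports, gradients $O(\Lambda_\ell^{-1})$ and smoothness $O(\Lambda_\ell^{-2})$. Each bracket in (2) is bounded by $uN^{\ell-1}\le(\Lambda_\ell/K)^2$. The absolute first and second derivatives of the brackets sum to $O(1)$ over $i$. For large $K$, the product rule and induction on $\ell$ give
$$|E_S|\le C(\Lambda_\ell/K)^2,\qquad\|\nabla E_S\|\le C\Lambda_\ell/K,\tag{4}$$
and the same bounds for $A_{\ell,\tau}$ with $\Lambda_{\ell+1}$ in place of $\Lambda_\ell$. Here $C$ does not depend on $K$ or $\ell$, since the bound on the first sum in (2) dominates the rest. Also, $A_{\ell,\tau}$ is $C(\ell+1)$-smooth.

Finally, $\Lambda_{r+1}^2=K^{2r+4}T(n(L+2)+u)\le K^{2r+4}W^2$. So $\hat f_j$ has smoothness $O_r(1)$, gradient $O_r(W)$ and initial gap $O_r(W^2)$. A small $c_1$ gives Assumption 3.1.

**Stationary points.** Let $\hat F$ be the task average of $\hat f_j$ at $\theta^j(w)$, as a function of $(s,x,y)$. If $\|\nabla F\|\le\epsilon$, then $\|\nabla\hat F\|\le\delta$. The bound on $\nabla A_{r,0}$ forces $\|(x,y)\|<\Lambda_{r+1}$, so $H_{\Lambda_{r+1}}$ is quadratic near this point.

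We descend through the banks, starting from $\ell=r$. Suppose the gates of the higher banks are locally constant and select $A_{\ell,\tau}$. The gradient in block $i$ is $\Lambda_\ell\nabla V(y_{\ell,i}/\Lambda_\ell)$ plus two errors. The second sum of (2) contributes at most $C\Lambda_\ell/K^2$ per block. By (4), the third contributes at most $C\Lambda_\ell/K$ over the whole bank.

By Lemma A.1(i), each $y_{\ell,i}/\Lambda_\ell$ is within $C/K$ of $0$ (*off*) or of its vector $\mathbf c$ (*on*). Each $\chi(z_i)$ is then locally constant, so the first error vanishes. Applying the lemma again and summing squares gives $\|z-\mathbf 1_S\|\le C/K$, where $S$ is the set of on blocks. Hence the gate of $S$ is locally $1$. If $\ell\ge1$ and $S=\{1,\dots,i\}$, the second sum of (2) telescopes and replaces $H_1(s-u\tau)$ by $H_1(s-u\tau_i)$.

The descent ends at a push, at a tracer, or at $\tau=T-1$. The last case gives the claim, so we exclude the other two.

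*A push.* By the table, it acts on a block $v$ that is off, along that block's current vector $\mathbf c$. Lemma A.1(ii), rescaled, gives $\|v\|+\psi'(\langle v,\mathbf c\rangle)\le C\delta$. The left side is at least $1$, a contradiction.

*A tracer.* The $s$-derivative gives $|H_1'(s-u\tau)|\le\delta+C\kappa<1$, so all locks equal $1$. Moreover, $\|\nabla_x\Gamma\|\le C(\sqrt{L+2}+\kappa R_0)\le R_0/4$ by the choice of $\kappa$ and $K_0$. Thus $\|x\|<R_0/2$, and the cutoff is locally $1$.

We can therefore write $x=v+v'+\zeta$, where $v=\nabla\Phi(x)$, $v'$ is a nonnegative combination of atoms, and $\|\zeta\|\le\delta$. Call stage $k$ *full* if $\|v^k\|=1$.

Suppose stage $k$ is not full. Take $q\ge0$ such that $Z=\sum_jq_jX_j^k$ has norm at most $1$. Then $\sum_jq_j\le2^k$. This follows from the $o^k$ component if $k\le L$, and from $\sqrt n\le2^L$ otherwise. Summing (3) against $q$ gives
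$$\tfrac12\langle v,Z\rangle+\langle v',Z\rangle+\tfrac18\langle p^{k-1},q\rangle_k\le2\delta,\tag{5}$$
where all three terms are nonnegative.

If stage $0$ were not full, (5) would bound the stage-$0$ parts of $v$ and $v'$ by $4\delta$ and $2\delta$. Then $|\langle x,X_j^0\rangle|\le1$, so $\psi'=1$ in every lock term. The types in $J$ have total weight at least $\frac14$, so $\langle v',o^0\rangle\ge\kappa/4>2\delta$. This is a contradiction, and stage $0$ is full.

If stage $k-1$ is full, then $q=p^{k-1}$ satisfies $\frac14\le\langle q,q\rangle_k\le1$. For $k=L+1$ this uses $n\mu_L\le1$. By (5), stage $k$ is full too. Hence all stages are full.

Put $\alpha_i=(\langle x,X_i^{L+1}\rangle-\delta2^{-L-1})_+$. Then $\|\alpha\|\ge\langle\alpha,p^{L+1}\rangle\ge1-2\delta$. Each block $y_{0,i}$ with $i\in J$ is off. Its $\omega$ term has gradient $b_i\mathbf c_{\tau,i}$ in that block, with $b_i\ge0$, and $b_i=\kappa\alpha_i$ unless $\|y_{0,i}\|>\alpha_i$. Lemma A.1(ii) gives
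$$\kappa\alpha_i\le\|y_{0,i}\|+b_i\le C\|\nabla_{y_{0,i}}\hat F\|.$$
Summing squares yields $\kappa(1-2\delta)\le C\delta$, which is false for small $\delta$. ∎

### A.3. Proof of Proposition 3.4

The main point is that a tracer never discloses an atom of a new type.

**Lemma A.2.** *Let $I\subset J$, and let $P$ project onto the span of the atoms $X_j^k$ with $j\in I$. If $|\langle x-Px,X_j^k\rangle|\le\delta/(4n)$ for all $j,k$, then the maximizer defining $\Phi(x)$ has $p_j^k=0$ for all $j\notin I$.*

*Proof.* Let $p$ solve the program restricted to $I$, with multipliers $t_k$. We verify (3) for $j\notin I$.

Fix $k$. Write the stage-$k$ part of $Px$ as $\sum_{j\in I}\beta_jX_j^k$, and set $b_j=\beta_j-t_kp_j^k+\frac18(p_j^{k-1}+p_j^{k+1})$. With $Px$ in place of $x$, the left side of (3) is $b_j+\sigma$ for $j\in I$ and $\sigma$ for $j\notin I$, where
$$\sigma=\mu_k\sum_{j\in I}\big(\beta_j-t_kp_j^k+\tfrac18p_j^{k-1}\big)+\tfrac18\mu_{k+1}\sum_{j\in I}p_j^{k+1}\le\mu_k\sum_{j\in I}b_j .$$
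Since (3) holds on $I$, we get $\sigma\le\mu_k|I|(\delta2^{-k}-\sigma)$. Therefore
$$\delta2^{-k}-\sigma\ge\frac{\delta2^{-k}}{1+\mu_kn}\ge\frac\delta{4n}.$$
This margin absorbs the change from $Px$ to $x$. ∎

Fix the keys, the samples and the random tape, and treat the output as one more query. During phase $\tau$, call the following vectors *revealed*:

- $\mathbf c_{\tau'}$ for $\tau'\le\tau$;
- all $\mathbf c_{\tau',j}$ and all atoms of the rounds $\tau'<\tau$;
- for each counted type $j$, the vector $\mathbf c_{\tau,j}$ and the atoms $X_j^k$ of every tracer of round $\tau$.

All other vectors are *hidden*.

Define an ideal run by modifying the function that answers each query. Set $z_{\mathbf c}=0$ for every $\mathbf c$ hidden before the query. In the tracers of the current round, restrict $\Phi$ and the sum of $\omega$ terms to the types counted before the query.

In this function, the gates can select only rounds up to $\tau$, and every selected push is on a revealed vector. The lock term involves a hidden atom only if the query opens the corresponding key, which then reveals that atom. So the ideal run depends only on revealed vectors. Conditional on them, each hidden $\mathbf c$ is uniform. The hidden atoms of each tracer are invariant in law under rotations that fix its revealed atoms.

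For one query and one hidden $\mathbf c$, the probability that $z_{\mathbf c}>0$ on its block is at most $e^{-d_0/8}$. The query selects at most one tracer, determined by the revealed vectors. If $\|x\|>R_0$, that tracer vanishes near the query. Otherwise, spherical concentration shows that the hypothesis of Lemma A.2, with $I$ the revealed types, fails with probability at most
$$2n(L+2)\exp\big(-cd_1\delta^2/(n^2R_0^2)\big).$$
There are $\mathrm{poly}(1/\epsilon)$ queries and vectors $\mathbf c$. By the choice of $d_0$ and $d_1$, none of these events occurs, with probability at least $0.9$.

In that case the real and ideal responses coincide. A hidden $z_{\mathbf c}$ equals zero and contributes no gradient. Lemma A.2 shows that restricting $\Phi$ changes neither its value nor its gradient. For a hidden type $i$, we have $\langle x,X_i^{L+1}\rangle\le\delta/(4n)\le\delta2^{-L-1}$, so its $\omega$ term vanishes together with its gradient.

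By induction the two runs are identical. The output can then have $z_{\mathbf c_{T-1}}>0$ only if $\mathbf c_{T-1}$ was revealed, which requires $T-1$ completed phases. ∎

### A.4. Proof of Proposition 3.5

Fix the tape, the switch vectors and the atoms. Give each key a stack of i.i.d. pieces, and use the next stack entry whenever a new piece is exposed. This does not change the law of the run.

Condition on the first $\nu$ entries of every stack. The keys are then independent Gaussians with covariance $I_D/(D(\nu+1))$. Multiplying the maximal density by the volume of a ball, a fixed $\theta$ opens a given key with probability at most
$$p_0=\Big(\frac{\sqrt{e(\nu+1)}}{\kappa W}\Big)^D .$$

We may assume $q$ is an integer, by rounding up. Choose $q$ keys and an opening time for each. Consider a modified run in which, before its chosen time, each chosen key has its locks and its stack entries beyond the $\nu$-th replaced by zero.

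In this run, the queries up to time $t$ are independent of all chosen keys whose times are at least $t$. Processing the keys in time order, all are opened at their chosen times with probability at most $p_0^q$. If the chosen keys are $\nu$-cheap with exactly these first opening times, the real and modified runs agree.

There are at most $(nT\epsilon^{-4})^q\le\epsilon^{-6q}$ choices. Since $D\ge C\log(1/\epsilon)$, this factor is absorbed into the constant. ∎

### A.5. Proof of Theorem 3.6

The construction uses $1+d_1+(n+r(N-1))d_0$ coordinates. This is at most $d$, because $N\le\epsilon^{-a/2}$ and $n\le c\sqrt d/\log(1/\epsilon)$. The losses ignore any remaining coordinates. Also,
$$T\ge2^{-r}W^2/(n(L+2)+u).$$

We may assume $Q\le\epsilon^{-4}$. All keys have norm at most $2$ with probability at least $0.9$. By Propositions 3.3 and 3.4, the algorithm completes $T-1$ phases with probability greater than $0.4$, for either value of $u$.

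**First term.** Take $u=W$, so that different rounds use different keys. With $\nu=\lfloor cW^2\rfloor$, Proposition 3.5 shows that no key is $\nu$-cheap, with probability at least $0.9$. Completing the phases opens at least $(T-1)n/2$ distinct keys, and each query exposes at most one piece. Hence
$$Q\ge(T-1)n\nu/2\ge cn\epsilon^{-3}/\log(1/\epsilon).$$

**Second term.** Take $u=0$, so that every round uses the same $n$ keys. Let $b=B/(nD)$ and $\nu=\lfloor c\,2^{-8b}W^2\rfloor$, with $c$ small enough that $C\sqrt\nu/W\le2^{-4b-4}$. If $\nu<4$, the second term is $O(\epsilon^{-2})$ and is already covered by the first. So assume $\nu\ge4$.

Fix a starting time and a memory state. Run the algorithm from them for $\lfloor n\nu/4\rfloor$ queries, counting exposures only within this window. This run is itself an algorithm to which Proposition 3.5 applies.

At most $n/4$ keys receive more than $\nu$ exposures in the window. If it opens at least $n/2$ distinct keys, then at least $n/4$ of them are $\nu$-cheap. This has probability at most
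$$2^{-(4b+4)Dn/4}=2^{-B-nD}.$$
Take a union bound over the $2^B$ states and the $\epsilon^{-4}$ starting times. With probability at least $0.9$, no such window opens $n/2$ keys. In particular, every completed phase of the actual run has more than $\lfloor n\nu/4\rfloor$ queries. Therefore
$$Q\ge(T-1)\lfloor n\nu/4\rfloor\ge c\,2^{-8b}\epsilon^{-4}/\log(1/\epsilon).$$
Averaging the two bounds proves the theorem. ∎

### A.6. Proof of Corollary 3.7

The hypotheses give $n=m$ and $D\ge C\log(1/\epsilon)$. Theorem 3.6 yields $2^{8B/(mD)}\ge cR/\log(1/\epsilon)\ge c\sqrt R$, so $B=\Omega(mD\log R)$.

For the upper bound, the working memory in Theorem 3.2 is $O(mD)$. Let $R'=\lceil R\log^{C}(1/\epsilon)\rceil$, so that $\log R'=O(\log R)$. If $R'\le(m\epsilon)^{-2/5}$, use part (b) with $R'$. Otherwise $R'>\epsilon^{-2a/5}$, so $\log(1/\epsilon)=O(\log R)$, and part (c) applies. ∎

### A.7. Proof of Corollary 3.8

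Use the construction with $u=0$ and $D=d$, replacing $n$ by $\min\{n,\lfloor m/2\rfloor\}$. Write $\theta=(\theta',\theta'')$ and $w=(w',w'')$. For each type $j$ and each sign $\pm$, give $\lfloor m/(2n)\rfloor$ tasks the training and validation losses
$$\mp\kappa\langle\theta'',\bar\xi_0\rangle+\tfrac12\|\theta-w\|^2\qquad\text{and}\qquad f_j(\theta',\pm\theta'')+c_1H_1(\theta'').$$
For any remaining tasks, drop the linear term and the lock term. The assumptions hold, and each type still has weight at least $1/(2n)$. The inner solution is $(w',w''\pm\kappa\mathbb E\bar\xi_0)$.

The signs cancel in the task average. So the $w''$-gradient of the added term is $c_1w''$ when $\|w''\|\le\frac12$, and has norm at least $c_1/4$ otherwise. The locks contribute at most $Cc_1\kappa/W$. At an $\epsilon$-stationary point, therefore, $W\|w''\|\le\delta+C\kappa<\frac14$, and all locks equal $1$ when the keys have norm at most $2$.

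The proof of Proposition 3.3 now applies to $w'$. Propositions 3.4 and 3.5 are unchanged, with $(\theta',\pm\theta'')$ as the query point and every query exposing piece $0$. The second part of Appendix A.5 gives either $\nu<4$ or $2^{8b}\ge cR/\log(1/\epsilon)$. In both cases $b=\Omega(\log R)$. ∎
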